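# Network Interdiction and Minimum Bisection Have No PTAS Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo-approximation algorithms for Network Interdiction lose a constant factor in the budget or in the residual flow. To our knowledge, the evidence that such a loss is necessary has so far required assumptions stronger than P ≠ NP. We prove that, for a very small absolute constant $\epsilon>0$, it is NP-hard to approximate: (1) the minimum residual flow within $1+\epsilon$; (2) the maximum flow reduction in a directed network with $m$ arcs within $m^{\epsilon}$; and (3) Minimum Bisection and Densest $k$-Subgraph within $1+\epsilon$. Results (1) and (2) hold for unit removal costs, even if the budget may be exceeded by a factor $1+\epsilon$. Our tool is a polynomial-size probabilistically checkable proof whose queries look pairwise independent.

## 1 Introduction

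Consider a flow network with $m$ arcs, source $s$, sink $t$, capacities $c_e$ and removal costs $r_e$. An *attack* chooses a fraction $z_e\in[0,1]$ of every arc, pays $\sum_e r_ez_e$, and lowers each capacity to $(1-z_e)c_e$. It is *integral* if every $z_e$ is 0 or 1. Its *residual flow* is the max flow value afterwards. *Network Interdiction* (NI) asks for an attack of cost at most $B$ with least residual flow.

NI is strongly NP-hard [22, 26]. Burch et al. [7] gave a pseudo-approximation for it. McCormick, Oriolo and Peis [20] showed how to compute this by a Discrete Newton algorithm, which locates the relevant segment of the convex hull of the curve of residual flow against budget. The underlying question is whether one can get arbitrarily close to the curve itself.

A fully polynomial scheme for the trade-off between two cut objectives would imply P = NP [21]. The stronger lower bounds that we know of rest on average-case assumptions [9] or on the hardness of Densest $k$-Subgraph [8]. That problem and Minimum Bisection have no polynomial-time approximation scheme (PTAS) under Feige's random 3SAT hypothesis [11], or, by Khot's theorem [16], if NP has no randomized subexponential algorithms. Larger factors follow from the Exponential Time Hypothesis for the first problem [18], and from the Small Set Expansion Hypothesis for the second [23].

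These problems share an obstacle. A budget bounds only the total size of a set. In a reduction from an ordinary probabilistically checkable proof (PCP), a set can therefore cheat by concentrating on positions that tend to be queried together. Khot's quasi-random PCP prevents this, but has superpolynomial size.

We construct a polynomial-size PCP in which every *pair* of queries looks independent to every bounded function. The error can be made arbitrarily small without changing the number of queries or the soundness (Section 2). The construction does not use the PCP theorem. Control of pairs suffices to produce a gap for dense subgraphs (Section 3), and from this we get NP-hardness for the following problems:

1. *Network Interdiction*, within a factor $1+\epsilon$ in both budget and residual flow, in directed or undirected networks (Section 4).
2. *Max Flow Reduction*, where the objective is the amount of flow destroyed, within a factor $m^\epsilon$ in directed networks (Section 5).
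3. *Minimum Bisection* and *Densest $k$-Subgraph*, within a factor $1+\epsilon$ in simple unweighted graphs (Section 6).

All reductions are deterministic. In items 1 and 3 the advance is in the assumption. We do not prove NP-hardness for every constant factor.

## 2 A Verifier with Pairwise Mixing Queries

We reduce from *Set Splitting*: given triples from an $N$-element set, 2-color the elements so that no triple is monochromatic. This is NP-complete [13]. We encode the coloring by minors of matrices, and test the encoding along rank-one directions.

Several ideas are borrowed. Testing along a small-bias set of directions comes from [5]. The voting argument of Lemma 2 follows [24], and its iteration follows [10]. The vanishing certificate adapts [3, 4]. Low-rank matrices were used to build high-dimensional expanders in [14]. The idea of taking directions from an algebraic curve, so that very many functions are affine along all of them, is to our knowledge due to Mao [19].

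### 2.1 Mixing Families

Let $U$ be a finite vector space over $\mathbb F_2$. A family $(W_\alpha)_{\alpha\in S}$ of subspaces is *$\lambda$-mixing* if each nonzero linear form on $U$ vanishes on $W_\alpha$ for at most $\lambda|S|$ indices $\alpha$. The property survives enlarging the subspaces, and forming products $W_\alpha\times W'_\alpha$ of two such families. Keeping at least half of the indices gives a $2\lambda$-mixing family.

For $f:U\to\mathbb R$ put $Af(x)=\mathbb E f(x+w)$, with $\alpha\in S$ and $w\in W_\alpha$ uniform. The characters of $U$ are eigenfunctions of $A$, and the nontrivial ones have eigenvalues in $[0,\lambda]$. Hence
$$\operatorname{Var}(Af)\le\lambda^2\operatorname{Var}f,\qquad 0\le \mathbb E[f\cdot Af]-(\mathbb Ef)^2\le\lambda\operatorname{Var}f.\tag{1}$$

We say that $F:U\to\mathbb F_2$ has *degree at most $D$* along the family if it is a polynomial of degree at most $D$ on every coset of every $W_\alpha$. Degree bounds add under products. They are preserved by composition with an affine map whose linear part sends the $\alpha$-th subspace of one family into the $\alpha$-th subspace of the other, for every $\alpha$.

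**Lemma 1.** *A nonzero function of degree at most $D$ along a $\lambda$-mixing family is nonzero on at least a fraction $2^{-D}-\lambda$ of $U$.*

*Proof.* Let $f$ be the indicator of its support and $\beta=\mathbb Ef$. A nonzero polynomial of degree at most $D$ has density at least $2^{-D}$, so $Af\ge2^{-D}$ on the support. By (1), $2^{-D}\beta\le\beta^2+\lambda\beta$. □

Fix $D$ and put $R=2^{D+1}$. A random *cube* $\kappa$ consists of a uniform $\alpha\in S$ and independent uniform $w_0,\dots,w_D\in W_\alpha$. For $\omega\in\mathbb F_2^{D+1}$ write $w_\omega=\sum_i\omega_iw_i$. The *vote* of $\kappa$ at $x$ is
$$T_\kappa F(x)=\sum_{\omega\ne0}F(x+w_\omega).$$
If $F$ has degree at most $D$, then $T_\kappa F=F$. The Appendix proves a robust converse.

**Lemma 2.** *There are $C,\lambda_1,\varepsilon_1>0$, depending only on $D$, with the following property. Suppose that the family is $\lambda_1$-mixing and $\Pr_{x,\kappa}[T_\kappa F(x)\ne F(x)]\le\varepsilon\le\varepsilon_1$. Then $F$ differs on at most a fraction $C\varepsilon$ of $U$ from a function $F^*$ of degree at most $D$ along a subfamily containing at least half of the indices.*

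### 2.2 Minors and Rank-One Directions

We need a space of $n\times n$ matrices of dimension only $O(n)$ in which rank-one directions mix. The Appendix obtains it from algebraic-geometry codes.

**Lemma 3.** *For each fixed $\lambda\in(0,1)$ there is a power $q\ge1/\lambda$ of two for which the following can be constructed in time polynomial in $n$: nonzero vectors $v_\alpha\in\mathbb F_q^n$, $\alpha\in S$, with $|S|=O(n)$ and including all unit vectors, such that the lines $L_\alpha=\mathbb F_q\,v_\alpha v_\alpha^T$ form a $\lambda$-mixing family in their span $M$.*

Here $M$ is regarded as an $\mathbb F_2$-space. It has $2^{O(n)}$ elements, and it contains the $\mathbb F_2$-subspace $H$ of diagonal 0/1 matrices.

Fix an $\mathbb F_2$-linear map $\ell:\mathbb F_q\to\mathbb F_2$ with $\ell(1)=1$. Every minor of $X+\tau vv^T$ is an affine function of $\tau$. So for every $b\in\mathbb F_q$ and every minor $\Delta$, the function $\ell(b\Delta(X))$ has degree at most 1 along $(L_\alpha)$. In particular this holds for
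$$\chi_I(X)=\ell(\det X[I,I]),\qquad I\subseteq\{1,\dots,n\},$$
where $\chi_\emptyset=1$. On $H$ these are exactly the multilinear monomials in the diagonal entries. Thus every function $H\to\mathbb F_2$ extends uniquely to a member of their $\mathbb F_2$-span $\mathcal P$.

**Lemma 4.** *Let $P:M^3\to\mathbb F_2$ be a sum of terms $g_1(x_1)g_2(x_2)g_3(x_3)$, where each $g_i$ is a product of two members of $\mathcal P$. If $P$ vanishes on $H^3$, then $P=\sum_j\zeta_jh_j$, where each $\zeta_j$ is an $\mathbb F_2$-linear form vanishing on $H^3$ and each $h_j$ has degree at most 7 along $(L_\alpha^3)$.*

*Proof.* Let $\mathcal I_D$ be the set of sums $\sum_j\zeta_jh_j$ on $M$ in which the $\zeta_j$ are linear forms vanishing on $H$ and the $h_j$ have degree at most $D$. It is closed under addition. Write $\chi_i=\chi_{\{i\}}$.

For $i\notin I$, expansion along row $i$ gives
$$\det X[I+i,I+i]=\chi_i\det X[I,I]+(X_{ii}+\chi_i)\det X[I,I]+\sum_{j\in I}X_{ij}\Delta_j,$$
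where the $\Delta_j$ are minors. The maps $X_{ii}+\chi_i$ and $X_{ij}$ are $\mathbb F_2$-linear and vanish on $H$. Expand their values in an $\mathbb F_2$-basis of $\mathbb F_q$ and apply $\ell$. This yields
$$\chi_{I+i}+\chi_i\chi_I\in\mathcal I_1\qquad(i\notin I).\tag{2}$$
For $i\in I$ we have $(1+\chi_i)\chi_I=(1+\chi_i)(\chi_I+\chi_i\chi_{I-i})\in\mathcal I_2$. So $\chi_i\chi_I+\chi_{I\cup\{i\}}\in\mathcal I_2$ in all cases. Combining this with (2), for $j\in J$ we get
$$\chi_I\chi_J\equiv\chi_I\chi_j\chi_{J-j}\equiv\chi_{I\cup\{j\}}\chi_{J-j}\pmod{\mathcal I_3}.$$
Repeating gives $\chi_I\chi_J\equiv\chi_{I\cup J}\pmod{\mathcal I_3}$.

Hence every $g_i$ is congruent modulo $\mathcal I_3$ to a member of $\mathcal P$. Replace the three factors of each term of $P$ one at a time. The total change has the required form, with degrees at most $3+2+2=7$.

What remains is a linear combination of products $\chi_{I_1}(x_1)\chi_{I_2}(x_2)\chi_{I_3}(x_3)$ that vanishes on $H^3$. These products restrict to distinct monomials on $H^3$, so the combination is zero. □

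### 2.3 The Verifier

**Theorem 1.** *There are absolute constants $d$ and $\varepsilon_0>0$ such that the following holds for every fixed $\lambda>0$. From a Set Splitting instance one can compute in polynomial time a set $U$ with $|U|\ge N$ and a list of tests. Each test applies a predicate to the values of a table $F:U\to\mathbb F_2$ at positions $u_1,\dots,u_d$, and:*

*(a) for a yes-instance, some $F$ passes every test;*

*(b) for a no-instance, every $F$ fails at least a fraction $\varepsilon_0$ of the tests;*

*(c) in a uniformly random test every $u_i$ is uniform on $U$, and for all $i\ne j$ and all $f:U\to[0,1]$,*
$$\Pr[u_i=u_j]\le\lambda,\qquad\big|\mathbb E[f(u_i)f(u_j)]-(\mathbb Ef)^2\big|\le\lambda .$$

*Proof.* Take $D=9$. We may assume that $\lambda\le\min(\lambda_1,2^{-23})$. Apply Lemma 3 with $n=\lceil\log_2N\rceil$, so that $|M|$ is polynomial in $N$. Identify the elements with distinct points of $H$.

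For $p\in H$, let $e_p\in\mathcal P$ extend the indicator of $p$. Define
$$\varphi(x_1,x_2,x_3)=\sum e_p(x_1)e_{p'}(x_2)e_{p''}(x_3),$$
summed over the given triples $(p,p',p'')$, each listed once. This function has degree at most 3 and can be tabulated in polynomial time.

Let $Z:M\to M$ be an $\mathbb F_2$-linear projection with kernel $H$, applied coordinatewise to tuples. Put $L'_\alpha=L_\alpha+Z(L_\alpha)$. We use two spaces, each with a $\lambda$-mixing family:
$$U=\mathbb F_2\times M^3\times M^3,\qquad W_\alpha=\mathbb F_2\times L_\alpha^3\times(L'_\alpha)^3,$$
$$\Omega=M^3\times M^2\times M^3,\qquad W'_\alpha=L_\alpha^3\times L_\alpha^2\times(L'_\alpha)^3.$$
A point $(x,v,y)\in\Omega$ determines five points of $U$:
$$p_i=(0,(x_i,v_1,v_2),y)\quad(i=1,2,3),\qquad p_4=(1,x,y),\qquad p_5=(1,x,y+Zx).$$
Each $p_i$ is an affine map whose linear part sends $W'_\alpha$ into $W_\alpha$. For a uniform point of $\Omega$, each $p_i$ is uniform on the half of $U$ given by its first coordinate. Define a function on $\Omega$ by
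$$\Psi_F=\varphi(x)\big(1+F(p_1)+F(p_2)\big)\big(1+F(p_1)+F(p_3)\big)+F(p_4)+F(p_5).$$

A test makes both of the following checks, with all random choices independent.

1. For a random $u\in U$ and a random cube $\kappa$, check that $T_\kappa F(u)=F(u)$.
2. For a random point of $\Omega$ and random cubes $\kappa_1,\dots,\kappa_5$, check that the formula for $\Psi_F$ gives 0 when each $F(p_i)$ is replaced by $T_{\kappa_i}F(p_i)$.

There are $d=R+5(R-1)$ queries. All sizes $|W_\alpha|$ are powers of two bounded by a constant. So, after repeating tests as needed, the distribution is uniform on a list of polynomial size.

*(a)* Extend a valid coloring to $a\in\mathcal P$, and write $a_i=a(x_i)$. The function
$$P=\varphi\,(1+a_1+a_2)(1+a_1+a_3)=\varphi\,(1+a_1+a_2+a_3+a_1a_2+a_1a_3+a_2a_3)$$
vanishes on $H^3$, because the factor after $\varphi$ indicates that $a_1=a_2=a_3$. Write $P=\sum_j\zeta_jh_j$ by Lemma 4, and put
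$$h(x,y)=\sum_j\zeta_j(y)h_j(x),\qquad F(b,x,y)=(1+b)\,a(x_1)+b\,h(x,y).$$
Then $F$ has degree at most 9, so all votes are correct. Since $x+Zx\in H^3$, we have $\zeta_j(Zx)=\zeta_j(x)$. Therefore $h(x,y)+h(x,y+Zx)=P(x)$, and $\Psi_F=0$.

*(b)* Suppose that $F$ fails a fraction $\varepsilon\le\varepsilon_1$ of the tests, and take $F^*$ from Lemma 2. Each vote $T_{\kappa_i}F(p_i)$ differs from $F^*(p_i)$ with probability at most $2\varepsilon+2C\varepsilon$. Thus
$$\Pr[\Psi_{F^*}\ne0]\le(11+10C)\varepsilon .$$
Also, $\Psi_{F^*}$ has degree at most $3+9+9=21$ along a $2\lambda$-mixing family.

Choose a positive rational $\varepsilon_0\le\varepsilon_1$ with $(11+10C)\varepsilon_0\le2^{-22}$. This choice does not depend on $\lambda$. If $\varepsilon<\varepsilon_0$, Lemma 1 forces $\Psi_{F^*}=0$ everywhere.

Now evaluate at $x\in H^3$, $v=0$, $y=0$, where $p_4=p_5$. It follows that the coloring $p\mapsto F^*(0,(p,0,0),0)$ has no monochromatic triple. So the instance is a yes-instance.

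*(c)* Every $W_\alpha$ contains the first coordinate axis. Hence all queries are uniform, and $Af$ does not depend on the first coordinate. There are three kinds of pairs.

- Two queries from one cube are distributed as $u$ and $u+w$, with $u$ uniform and $w$ uniform in an independently chosen $W_\alpha$. (For a vote, note that distinct nonzero $\omega$ give independent uniform $w_\omega\in W_\alpha$.) The expectation is $\mathbb E[f\cdot Af]$, and (1) applies.
- Queries from votes $i\ne j$ give $\mathbb E[Af(p_i)\,Af(p_j)]$. Both factors have mean $\mathbb Ef$ and variance at most $\lambda^2$, so Cauchy–Schwarz applies.
- Queries from different checks are independent.

In each case, after conditioning on suitable choices, the difference of the two queries is uniform on $U$ or on a coset of some $W_\alpha$. So they coincide with probability at most $1/q\le\lambda$. □

## 3 Budgeted Dense Subgraphs

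We now turn the tests into a graph. Feige [11] passed from random constraints to dense subgraphs by using two literals per variable, and we do the same. We also use the standard representation of a convex function of cardinality by auxiliary nodes, as in [17]. Adding $t^2$ to a parity condition on a count $t$ makes it convex. By Theorem 1(c), the average of the added terms is almost determined by the size of the chosen set.

For a node set $Y$, let $\mu(Y)$ be its weight and $w(Y)$ the weight of the edges inside it.

**Theorem 2.** *There is an absolute constant $\gamma\in(0,1/10)$ for which the following is NP-hard. The input is a bipartite graph $(V,E)$ with positive integer node weights $\mu$ and edge weights $w$, and integers $K,\Theta$, all in unary, such that*
$$K\le\mu(V),\qquad\max_v\mu_v\le\gamma K/2,\qquad w(E)/4\le\Theta<w(E).$$
*The task is to distinguish:*

*Yes: some $Y$ has $\mu(Y)\le K$ and $w(Y)\ge\Theta$.*

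*No: every $Y$ with $\mu(Y)\le(1+\gamma)K$ has $w(Y)\le(1-\gamma)\Theta$.*

*Proof.* Put $\eta=2^{-d-2}\varepsilon_0$ and apply Theorem 1 with $\lambda=\eta/(16d^2)$. By padding we may assume that $N$ is large.

**Parity constraints.** Let $\mathcal L=U\times\mathbb F_2$ be the set of *literals*. For $X\subseteq\mathcal L$, let $s_X$ be $-1$ on $X$ and $+1$ elsewhere, and put $\sigma(u)=(s_X(u,0)-s_X(u,1))/2$. Expand the 0/1 predicate of a test as
$$\psi(b)=\sum_{J\subseteq\{1,\dots,d\}}\hat\psi(J)(-1)^{\sum_{i\in J}b_i}.$$

To generate a constraint, choose a test, a uniform subset $J$, uniform bits $b_i$, and a sign $\theta\in\{\pm1\}$ with mean $\hat\psi(J)$. The constraint has the $k=|J|$ literals $(u_i,b_i)$, $i\in J$. It is *satisfied* by $X$ if
$$\theta\prod_{i\in J}(-1)^{b_i}s_X(u_i,b_i)=1 .$$
This is a condition on the parity of the number $t$ of its literals in $X$, counted with multiplicity. Each $\hat\psi(J)$ is a multiple of $2^{-d}$, so the distribution is uniform on a list $\mathcal C$ of polynomial size, with $|\mathcal C|\ge N$. The satisfied fraction is
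$$\operatorname{sat}(X)=\frac12+2^{-d-1}\,\mathbb E_{\rm test}\sum_J\hat\psi(J)\prod_{i\in J}\sigma(u_i).$$

The inner sum lies in $[0,1]$. When the queries are distinct, it is the probability that the test accepts a random table with independent entries and $\mathbb E(-1)^{F(u)}=\sigma(u)$. Put $p=\frac12+2^{-d-1}$.

- For a yes-instance, take $F$ passing all tests. Then $X=\{(u,1+F(u)):u\in U\}$ has density $1/2$ and $\operatorname{sat}(X)=p$.
- For a no-instance, the expectation is at most $1-\varepsilon_0+d^2\lambda\le1-\varepsilon_0/2$. So every $X$ has $\operatorname{sat}(X)\le p-\eta$.

**A convex reward.** For $c\in\mathcal C$ let $g_c(t)=t^2+1$ if $t$ has the satisfying parity, and $g_c(t)=t^2$ otherwise. Taking differences gives, for $0\le t\le k$,
$$g_c(t)=g_c(0)+\sum_{j=0}^{k-1}a_{c,j}\max(t-j,0),$$
with $a_{c,0}\in\{0,2\}$ and $a_{c,j}\in\{0,4\}$ for $j\ge1$. Define
$$\pi(X)=\mathbb E_c[g_c(t)-g_c(0)],\qquad Q(\delta)=\mathbb E_c[k\delta+k(k-1)\delta^2-g_c(0)].$$
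Let $X$ have density $\delta$. Apply Theorem 1(c) to $f(u)=|X\cap(\{u\}\times\mathbb F_2)|/2$. Since $J$ and the $b_i$ are independent of the test, we get
$$|\pi(X)-Q(\delta)-\operatorname{sat}(X)|\le d^2\lambda=\eta/16.\tag{3}$$
On $[0,1]$ the function $Q$ is nondecreasing, has slope at most $2d^2$, and lies between $-1$ and $d^2$.

**The graph.** Let $\Lambda=\lceil32d^2(2d^2+2)/\eta\rceil$ and $\tau=\Lambda/|\mathcal L|$. For large $N$ we have $\tau\le\eta/16$.

One side of the graph is $\mathcal L$, with weight $\tau$ on each literal. The other side has a hub $o$ of weight $\tau$, and a node $(c,j)$ of weight $ja_{c,j}/|\mathcal C|$ whenever $j\ge1$ and $a_{c,j}>0$. The latter nodes weigh at most $2d^2$ in total.

Join each literal to $o$ with weight $\tau$. Whenever $a_{c,j}>0$, also join each literal of $c$ to $(c,j)$ with weight $a_{c,j}/|\mathcal C|$, where $(c,0)$ means $o$. Merge parallel edges by adding their weights.

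Let $X=Y\cap\mathcal L$. A node $(c,j)\in Y$ with $j\geq 1$ contributes $a_{c,j}(t-j)/|\mathcal C|$ to $w(Y)-\mu(Y)$. If $o\in Y$, the edges of weight $\tau$ pay exactly for the literals. Therefore
$$w(Y)-\mu(Y)\le\pi(X),\tag{4}$$
and each $X$ extends to a set $Y\ni o$ with $w(Y)-\mu(Y)=\pi(X)-\tau$. Set
$$K=\Lambda/2+2d^2+1,\qquad\Theta=K+Q(1/2)+p-3\eta/16.$$

For a yes-instance, extend the set $X$ of density $1/2$ in this way. The result has weight at most $K$. Add further literals until $K-\tau<\mu(Y)\le K$. This does not decrease $w(Y)-\mu(Y)$, so (3) gives
$$w(Y)\ge K+\pi(X)-2\tau\ge\Theta .$$

For a no-instance, let $\mu(Y)\le K+\eta/16$. Then $\delta\le\frac12+(2d^2+2)/\Lambda$, and so $Q(\delta)\le Q(1/2)+\eta/16$. By (3) and (4),
$$w(Y)\le K+Q(1/2)+p-13\eta/16\le\Theta-\eta/2 .$$

Finally, $K$ and $\Theta$ lie in $[\Lambda/2,\Lambda)$, while $\mu(V)\ge\Lambda$ and $\Lambda\le w(E)\le2\Lambda$. The largest node weight tends to 0 as $N$ grows. So $\gamma=\eta/(16\Lambda)$ works. All numbers have a polynomially bounded common denominator, and we multiply by it. □

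## 4 Network Interdiction

**Known approximations.** For any $\varepsilon>0$, the method of [7, 20] either respects the budget and approximates the residual flow within $1+1/\varepsilon$, or spends at most $(1+\varepsilon)B$ and does at least as well as the optimum. Taking $\varepsilon=1$ loses at most a factor 2 in each criterion. We show that the two factors cannot both approach 1.

**Two kinds of arcs.** It is convenient to use *pipes*, with infinite capacity and positive integer cost, and *protected* arcs, with integer capacity and infinite cost. The next lemma, proved in the Appendix, removes the infinities and handles fractional attacks.

**Lemma 5.** *Suppose that every $s$–$t$ path uses a protected arc, and that the protected arcs have total capacity $C_0$. Let $L\ge2$ be an integer. Replace each pipe of cost $r$ by $r$ parallel arcs of capacity $L^2C_0$, and each protected arc of capacity $c$ by $Lc$ parallel arcs of capacity 1. Give all new arcs cost 1.*

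*(i) Deleting all copies of a set of pipes costs the same as before and leaves $L$ times the flow.*

*(ii) For every attack of cost $\beta$ on the new network, there is a set of pipes of cost at most $\beta/(1-1/L)$ with the following property. If its deletion leaves flow $\phi$ in the old network, then the attack leaves flow at least $L\phi-\beta$.*

**Theorem 3.** *There is an absolute $\epsilon>0$ such that, given a network, a budget $B$ and a target $K'$, it is NP-hard to distinguish:*

*Yes: some integral attack of cost at most $B$ leaves flow at most $K'$.*

*No: every attack of cost at most $(1+\epsilon)B$ leaves flow greater than $(1+\epsilon)K'$.*

*This holds for directed and for undirected networks with parallel arcs, unit removal costs, and two polynomially bounded capacity values.*

*Proof.* Start from an instance of Theorem 2, and add nodes $s$ and $t$. Make each edge $uv$ a pipe of cost $w_{uv}$. Join $s$ to each $v\in V$ by a pipe whose cost is the weighted degree of $v$. Join $v$ to $t$ by a protected arc of capacity $\mu_v$. In the directed version, use both orientations of each edge $uv$.

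For $Y\subseteq V$, the pipes leaving $Y+s$ have total cost
$$\sum_{u\in Y,\,v\in V\setminus Y}w_{uv}+\sum_{v\in V\setminus Y}\deg_w(v)=2\big(w(E)-w(Y)\big).\tag{5}$$
Put $B=2(w(E)-\Theta)$, so that $0<B\le6\Theta$.

In the Yes case, deleting the pipes leaving $Y+s$ costs at most $B$ and leaves flow at most $\mu(Y)\le K$.

In the No case, delete any set of pipes of cost at most $(1+\gamma/4)B<B+2\gamma\Theta$. Let $Y\subseteq V$ be the set reachable from $s$ through surviving pipes. All pipes leaving $Y+s$ were deleted, so (5) gives $w(Y)>(1-\gamma)\Theta$. Hence the residual flow is at least $\mu(Y)>(1+\gamma)K$.

Now apply Lemma 5 with a sufficiently large polynomial $L$, and take $K'=LK$ and $\epsilon=\gamma/5$. □

## 5 Max Flow Reduction

The *reduction* achieved by an attack is the original max flow value minus the residual flow. For this objective the gap can be amplified by walks on expanders.

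We use the following bound from [1]; see also [15, Section 3]. Consider a regular graph whose nontrivial normalized eigenvalues have absolute value at most $\nu$, and a node set of density $\beta>6\nu$. The fraction of $k$-step walks that stay in the set lies between $\beta(\beta-2\nu)^k$ and $\beta(\beta+2\nu)^k$. For fixed $\nu$, such multigraphs of constant degree can be constructed in polynomial time on any number of nodes.

**Theorem 4.** *There is an absolute $\epsilon>0$ such that, given a directed network with $m$ arcs of unit removal cost, a budget $B$ and a target $\Phi>0$, it is NP-hard to distinguish:*

*Yes: some integral attack of cost at most $B$ achieves reduction at least $\Phi$.*

*No: every attack of cost at most $(1+\epsilon)B$ achieves reduction at most $\Phi/m^{\epsilon}$.*

*Proof.* Take an instance of Theorem 2 of unary size $n_0$. List each edge $e$ exactly $w_e$ times, and build an expander on this list with $\nu=\gamma/100$. Let $k=\lceil\log_2n_0\rceil$.

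The network has nodes $s$ and $t$, the nodes of $V$, and one node for each $k$-step walk. Protected arcs of capacity 1 go from $s$ to each walk, and from each walk to every endpoint of the edges it visits. A pipe of cost $\mu_v$ goes from each $v\in V$ to $t$. The budget is $B=K$.

Deleting the pipes at $Y$ reduces the flow by exactly the number of walks that visit only edges inside $Y$. Let $\beta=\Theta/w(E)\ge1/4$. In the Yes case, the fraction of such walks can be made at least $\beta(\beta-2\nu)^k$. In the No case it is at most $\beta((1-\gamma)\beta+2\nu)^k$, even with budget $(1+\gamma)K$.

The ratio of these bounds is at least $(1+\gamma/2)^k=n_0^{\Omega(1)}$. Lemma 5, with a sufficiently large polynomial $L$, preserves the ratio up to a factor 2 for attacks of cost at most $(1+\gamma/2)K$. The resulting network has $m=n_0^{O(1)}$ arcs. □

## 6 Extensions

**Minimum Bisection:** Here we must split the nodes of a graph into equal halves while cutting as few edges as possible. The balance condition can take over the role of the protected arcs.

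**Theorem 5.** *For some absolute $\epsilon>0$, it is NP-hard to approximate Minimum Bisection within $1+\epsilon$ in simple unweighted graphs.*

*Proof.* Take the undirected graph of pipes on $V+s$ from the proof of Theorem 3. Its total cost is $3w(E)$. Let $L=3w(E)+2$.

Replace each $v\in V$ by a clique on $L\mu_v$ nodes, and $s$ by a clique on $L\mu(V)$ nodes. Replace each pipe of cost $r$ by a matching of $r$ edges between its two cliques. Add $2LK$ isolated nodes. Each half of a bisection then has $L\mu(V)+LK$ nodes.

Splitting a clique cuts at least $L-1>3w(E)$ edges. If no clique is split, the cliques on the side of $s$ form a set $Y$ with $\mu(Y)\le K$. Conversely, every such $Y$ is completed to a bisection by adding $L(K-\mu(Y))$ isolated nodes. By (5), the optimum is
$$\min\{2(w(E)-w(Y)):\mu(Y)\le K\}.$$
With $B=2(w(E)-\Theta)$, this is at most $B$ in the Yes case. In the No case it is at least $B+2\gamma\Theta\ge(1+\gamma/3)B$. □

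**Densest $k$-Subgraph:** Here we must choose $k$ nodes inducing as many edges as possible. It remains only to remove the weights from Theorem 2.

**Theorem 6.** *For some absolute $\epsilon>0$, it is NP-hard to approximate Densest $k$-Subgraph within $1+\epsilon$ in simple unweighted bipartite graphs.*

*Proof.* Let $p$ be a prime whose size is a sufficiently large polynomial in the instance size. Replace each $v$ by the cluster $\{v\}\times\{1,\dots,\mu_v\}\times\mathbb F_p$. For each edge $uv$ put $\rho_{uv}=w_{uv}/(w(E)\mu_u\mu_v)\le1$. Join $(u,i,x)$ to $(v,j,y)$ when $xy\bmod p$ is less than $\lfloor p\rho_{uv}\rfloor$. Set $k=pK$.

For $X_1,X_2\subseteq\mathbb F_p$ and $a\ne0$, Cauchy–Schwarz and Parseval give
$$\Big|\sum_{x\in X_1,\,y\in X_2}e^{2\pi i axy/p}\Big|\le p^{3/2}.$$
The indicator of an interval $I$ has Fourier $\ell_1$-norm $O(\log p)$. So the number of pairs with $xy\in I$ is $|X_1||X_2||I|/p+O(p^{3/2}\log p)$. It follows that a set containing a fraction $y_v$ of each cluster induces
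$$\frac{p^2}{w(E)}\Big(\sum_{uv\in E}w_{uv}y_uy_v+o(1)\Big)$$
edges. It has at most $k$ nodes exactly when $\sum_v\mu_vy_v\le K$.

In the Yes case the sum can be made at least $\Theta$.

In the No case, optimize $y$ on one side of the bipartition and then on the other, keeping the weight of each side fixed. Each step is a fractional knapsack problem, so at most two fractional coordinates remain. Rounding them up gives a set of weight at most $(1+\gamma)K$. Thus the sum is at most $(1-\gamma)\Theta$. □

**Remaining questions:** Our constants are far from the factor 2 achieved in [7, 20]. The quadratic term that makes parity convex also dominates the reward, and this limits the gap. Our methods do not decide whether NI is NP-hard to approximate within every constant, or whether the trade-off of [7] is optimal under P ≠ NP.

## Appendix

### Proofs of Section 2

**Proof of Lemma 2.** We use the Reed–Muller test [2, 6]. It says that a Boolean function $F$ on an $\mathbb F_2$-space is within relative distance
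$$C_D\Pr\Big[\sum_\omega F(x+w_\omega)\ne0\Big]$$
of a polynomial of degree at most $D$. Here $x,w_0,\dots,w_D$ are independent and uniform in that space, and $C_D$ depends only on $D$.

By Markov's inequality, at least half of the indices $\alpha$ have conditional rejection probability at most $2\varepsilon$. Keep only these. From now on, cubes and the operator $A$ refer to this fixed $2\lambda_1$-mixing subfamily.

Let $\rho_\alpha(F)$ be the distance from $F$ to the functions of degree at most $D$ on every coset of $W_\alpha$. Put $\rho(F)=\max_\alpha\rho_\alpha(F)$. Applying the Reed–Muller test on each coset gives $\rho(F)\le2C_D\varepsilon$.

Let $\xi=1/(4R)$. We claim that whenever $\rho=\rho(F)\le\xi/(6R^2)$, there is an $F'$ with
$$\operatorname{dist}(F,F')\le2R\rho,\qquad\rho(F')\le\rho/2.\tag{6}$$
Since $\rho$ is a multiple of $1/|U|$, iterating (6) reaches $\rho=0$. The total distance moved is at most $8RC_D\varepsilon$. So the claim proves the lemma.

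Let $F'(x)$ be a most likely value of $T_\kappa F(x)$, and put $b(x)=\Pr_\kappa[T_\kappa F(x)\ne F(x)]$. A union bound over the $R$ points of a cube gives $\mathbb Eb\le R\rho$. If $F'(x)\ne F(x)$, then $b(x)\ge1/2$. This proves the first part of (6).

For independent cubes $\kappa,\kappa'$, a union bound over the points of $\kappa$ gives
$$\Pr[T_\kappa T_{\kappa'}F(x)\ne T_\kappa F(x)]\le R\,Ab(x).$$
The operators $T_\kappa$ and $T_{\kappa'}$ commute. Hence two independent votes at $x$ disagree with probability at most $2R\,Ab(x)$. This also bounds the probability that one vote differs from $F'(x)$.

Fix $\alpha$. Let $P$ attain $\rho_\alpha(F)$, and let $e$ be the indicator of $F\ne P$. Another union bound gives
$$\Pr_\kappa[T_\kappa P(x)\ne F'(x)]\le Af(x),\qquad\text{where }f=R(2b+e).$$
We have $0\le f\le3R$ and $\mathbb Ef\le3R^2\rho\le\xi/2$. Call $x$ *bad* if $Af(x)>\xi$. By (1) and Chebyshev's inequality,
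$$\Pr[x\text{ is bad}]\le\frac{(2\lambda_1)^2\,\mathbb Ef^2}{(\xi/2)^2}\le\frac{144\lambda_1^2R^3}{\xi^2}\,\rho .$$

Consider a coset of $W_\alpha$ in which at most a fraction $\xi$ of the points are bad. Each $T_\kappa P$ is a sum of translates of $P$, so on this coset it is a polynomial of degree at most $D$. Its expected distance from $F'$ there is at most $2\xi$. Two independent such polynomials therefore have expected distance at most $4\xi=1/R$.

Distinct polynomials of degree at most $D$ have distance at least $2/R$. So the two agree with probability at least $1/2$, and hence some single polynomial $P_0$ occurs with probability at least $1/2$. At a point $x$ that is not bad, $T_\kappa P(x)=F'(x)$ with probability greater than $1/2$. Thus $F'=P_0$ at all such points of the coset.

On every other coset, more than a fraction $\xi$ of the points are bad. Summing over cosets gives
$$\rho_\alpha(F')\le\frac{\Pr[x\text{ is bad}]}{\xi}\le\frac{144\lambda_1^2R^3}{\xi^3}\,\rho .$$
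This is at most $\rho/2$ for a suitable $\lambda_1$ depending only on $D$, which proves (6). □

**Proof of Lemma 3.** Let $q=r^2$, where $r$ is a power of two with $r-1\ge4/\lambda$. For every $j\ge1$, the tower of [12] gives a function field over $\mathbb F_q$ with genus $g\le r^j$, a set $S$ of $(r-1)r^j$ rational places, and a further rational place $P_\infty$.

Let $\mathscr L(k)$ be the space of functions with a pole of order at most $k$ at $P_\infty$ and no other pole. It has dimension at least $k-g+1$, and its nonzero members have at most $k$ zeros. For $k<|S|$, the values of a basis on $S$ can be computed in time polynomial in $|S|$ [25].

Take the least $j$ with $|S|\ge4n/\lambda$, so that $|S|=O(n)$. Put $k=n+g$. Then $2k\le\lambda|S|$.

Choose an $n$-dimensional subspace of $\mathscr L(k)$ containing the constants. Evaluation on $S$ is injective on it. So it has a basis $f_1,\dots,f_n$ whose values at some $n$ places form the identity matrix. Put $v_\alpha=(f_1(\alpha),\dots,f_n(\alpha))$. These vectors include the unit vectors. They are nonzero because 1 lies in the span of the $f_i$.

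A nonzero $\mathbb F_2$-linear form on $M$ is the trace of a nonzero $\mathbb F_q$-linear form $X\mapsto\sum c_{ij}X_{ij}$ on $M$. It vanishes on $L_\alpha$ exactly when the function $\sum c_{ij}f_if_j\in\mathscr L(2k)$ vanishes at $\alpha$. This function is nonzero because the lines span $M$. It therefore vanishes at no more than $2k\le\lambda|S|$ places. □

### Proofs of Section 4

**Proof of Lemma 5.** Every flow in the old network has value at most $C_0$. So an acyclic max flow puts at most $C_0$ on each pipe, and the finite capacities of the new pipes are no restriction. This gives (i).

For (ii), select the pipes whose copies retain total capacity less than $LC_0$. On a selected pipe of cost $r$, the attack spent more than $r-1/L\ge r(1-1/L)$. This gives the bound on cost.

Delete the selected pipes from the old network, take an acyclic max flow of value $\phi$, and multiply it by $L$. The result fits in the copies of all unselected pipes. The attack removed at most $\beta$ units of capacity from the copies of protected arcs. So discarding at most $\beta$ units of path flow makes it feasible. □
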